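# ON THE NUMBER OF NEURONS FOR CLASSES OF GIVEN SIZES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A layer of threshold elements (*neurons*) followed by one majority decision element is among the simplest networks that can separate classes which are not linearly separable [1]. Horibe [11] showed that it can realize every classification of binary stimuli, and asked how many neurons must be provided when only the sizes of the two classes are known. He obtained $2^q-1$, where $q$ is the size of the smaller class. He also observed that $q$ may be replaced by the number of labels that must be changed to reach linear separability.

His bound depends neither on the length $n$ of the stimuli nor on the size of the larger class. Cutting off the $q$ stimuli one at a time improves it to $2q-1$, and we know of no published bound of this kind that is $o(q)$. For $m$ arbitrary real stimuli a layer of $m-1$ neurons with a weighted output is enough [12]. Baum's bound of order $m/n$ [3] needs general position, and the savings in [15], [18] use deeper networks and separated stimuli.

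In this paper we answer Horibe's question up to an absolute constant factor, for binary stimuli and unrestricted real weights. We first show that

$$O(q/\log 2q)$$

neurons always suffice, even if the larger class is the whole remainder of a cube of arbitrary dimension. Such a network can be found from the smaller class alone, in expected time polynomial in $n$ and $q$. We then show that, for all $1\le q\le m/2$ and $m\le 2^n$, the worst case over classifications with class sizes $q$ and $m-q$ requires a number of neurons of exact order

$$\Psi(m,q)=\frac{q}{\log^2 2q}\,\log\min\Big\{\frac{2m}{q},\,2q\Big\}.$$

Thus the cost grows with the logarithm of the ratio of the classes, and stops growing when $m$ reaches about $q^2$. The same law holds when $q$ bounds the distance from linear separability. Finally we note that a network of this size can be trained with probability one by random corrections, though we give no useful bound on the time.

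The usual construction, as in [3], covers one class by thin slabs that avoid the other. We shall see that it can need $q/4$ slabs. Our slabs are therefore allowed to contain wrong stimuli, and the work lies in controlling where these errors fall.

Several ingredients have earlier sources. Outvoting scattered errors is the principle of Bloom's filter [6], and we organize it by the exponential reweighting familiar from boosting. Lemma 2 is a stable form of an observation of Odlyzko [14]. Lemma 3 is a variant, with a weaker exponent, of an inequality of Kane and Tao [13]. Lemma 6 uses Forster's normalization [10], obtained by rescaling as in [8], in the spirit of the robust Sylvester–Gallai theorems [9]. Sharing one linear form among many groups of stimuli recalls Sakurai's construction [17]. Baldi and Vershynin [2] proved that one neuron realizes $2^{\Omega(\log^2 m)}$ dichotomies of any $m$ binary stimuli, but such a count does not show that a prescribed dichotomy can be realized.

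## 2. Formulation and definitions.

Let $Q^n=\{0,1\}^n$. A *classification* is a pair $(F^+,F^-)$ of disjoint subsets of $Q^n$, and $F=F^+\cup F^-$. Put $\hat x=(x,-1)$. A neuron is a vector $v=(w,\theta)\in\mathbb R^{n+1}$, regarded also as the affine function

$$v(x)=v\cdot\hat x=w\cdot x-\theta .$$

It is *right* on $x\in F^+$ if $v(x)>0$, and on $x\in F^-$ if $v(x)<0$. As in [11], an odd number $N$ of neurons *realize* the classification if the following holds.

(C) *On every stimulus of $F$ at least $(N+1)/2$ of the neurons are right.*

We write $\log$ for the logarithm to base 2, $|E|$ for the size of a set, $1_E$ for its indicator, $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. Distances refer to the maximum norm. Constants are absolute, and "large" means larger than an absolute constant. A *flat* is an affine subspace, and $[A]$ is the flat spanned by $A$. A *mass* is a nonnegative function $\nu$ on $Q^n$, and $\nu(E)$ is its sum over $E\cap Q^n$.

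A *slab* is a set $G=\{x\in Q^n;\ |v(x)|\le 1\}$. For $b$ slightly larger than 1 we have on $Q^n$

$$2\cdot 1_G=\operatorname{sgn}(b+v)+\operatorname{sgn}(b-v), \tag{1}$$

and neither $b+v$ nor $b-v$ vanishes there.

The intersection of a slab with a flat $L$ is again a slab. To see this, add to $v$ a large multiple of an affine function that vanishes on $L$ and at no point of $Q^n-L$. In particular $L\cap Q^n$ and every single point of $Q^n$ are slabs.

We say that a subset $S\subset F$ is *marked with $r$ slabs* if there is a function $\phi=\sum_{i=1}^r\pm1_{G_i}$, with slabs $G_i$ not necessarily distinct, such that

$$\phi\ge46\ \text{ on } S,\qquad 0\le\phi\le22\ \text{ on } F-S .$$

LEMMA 1. *Let a neuron $v$, not vanishing on $F$, be wrong exactly on $E^+\subset F^+$ and $E^-\subset F^-$. If these sets are marked with $r^+$ and $r^-$ slabs, then $45+2r^++2r^-$ neurons realize the classification.*

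*Proof.* Let $\phi^+,\phi^-$ be the marking functions. By (1), the function $45\operatorname{sgn}v+2\phi^+-2\phi^-$ is the total vote of that many neurons. It is at least $-45+92-44>0$ on $E^+$, and similarly negative on $E^-$. Elsewhere on $F$ it has the sign of $v$, since $|2\phi^+-2\phi^-|\le44$. q.e.d.

Slabs free of errors would not be enough. Let $S$ consist of the $q=n+1$ points $a_k=(1,\dots,1,0,\dots,0)$, where $a_k$ has $k$ ones. If a slab contains five of them, then $v(a_i),v(a_j),v(a_k)$ is monotone for three of these with $i<j<k$. The slab then contains $a_i-a_j+a_k\in Q^n-S$. So a covering of $S$ by slabs contained in $S$ needs at least $q/4$ of them.

## 3. Flats spanned by random stimuli.

LEMMA 2. *For a flat $L$ of dimension $k$ there is a set $I$ of $k$ coordinates such that*

$$\|y-y'\|\le\sum_{i\in I}|y_i-y'_i|\qquad(y,y'\in L).$$

*At most $2^k$ points of $Q^n$ have distance less than $1/(2k+2)$ from $L$.*

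*Proof.* Write a basis of the directions of $L$ as the rows of a matrix, and let $I$ give a $k\times k$ minor of largest absolute value. By Cramer's rule, every column is a combination of the columns in $I$ with coefficients in $[-1,1]$. This proves the inequality.

Two points of $Q^n$ which agree on $I$ and lie within $\delta<1/(2k+2)$ of $L$ are therefore at distance at most $2k\delta+2\delta<1$. Hence they coincide. q.e.d.

LEMMA 3. *Let $P_1,\dots,P_n\subset\{0,1\}^3$ each consist of at most three words, any two of which differ in at least two places. For any $T\subset Q^n$, at most $|T|^{21/11}$ triples $(a,b,c)\in T^3$ satisfy $(a_k,b_k,c_k)\in P_k$ for all $k$.*

*Proof.* We first show that a random word $(\alpha,\beta,\gamma)$ in such a set, with entropy $H$, satisfies

$$H(\alpha)+H(\beta)+H(\gamma)\ge\tfrac{11}{7}H. \tag{2}$$

If the set has at most two words, two of the bits each determine the word, and the left side is at least $2H$.

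If it has three words, each place distinguishes one word from the other two, and different places distinguish different words. So the entropies of the bits are $H_2(p_1),H_2(p_2),H_2(p_3)$, where $H_2$ is the binary entropy function and $p_1\ge p_2\ge p_3$ are the probabilities of the words. Since $p_1\ge1/3$ and $H_2(1/3)>8/9$, concavity gives $H_2(p_1)\ge\frac43(1-p_1)$. Hence

$$H\le H_2(p_1)+(1-p_1)\le\tfrac74H_2(p_1).$$

Also $H\le H_2(p_2)+H_2(p_3)$, because any two bits determine the word. These two inequalities give (2).

Now let $(a,b,c)$ be uniform among the triples to be counted. Apply (2) to $(a_k,b_k,c_k)$ conditioned on all earlier coordinates of $a$, $b$ and $c$, and sum over $k$. The chain rule gives

$$3\log|T|\ge H(a)+H(b)+H(c)\ge\tfrac{11}{7}H(a,b,c).$$

q.e.d.

Call a sequence $A=(a_1,\dots,a_s)$ in $Q^n$ *regular* if each $a_i$ has distance at least $1/(2s)$ from the flat spanned by the others. A regular sequence is affinely independent, and

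$$\max_i|\mu_i|\le2s\,\Big\|\sum\mu_ia_i\Big\|\qquad\text{whenever }\sum\mu_i=0. \tag{3}$$

Call $z\in Q^n$ *near* $A$ if it is none of the $a_i$ and its distance from $[A]$ is at most $\tau=1/(100s^2)$.

The essential point of the next lemma is that its exponent exceeds 1 and that $n$ does not appear.

LEMMA 4. *There is a constant $c_1\in(0,1/100]$ with the following property. Let $T\subset Q^n$ and $3\le s\le c_1\log|T|$, and let $a_1,\dots,a_s$ be independent and uniform in $T$. Then $A$ is regular with probability at least $0.99$, and for every $z\in Q^n$*

$$\Pr\{A\text{ is regular and }z\text{ is near }A\}\le|T|^{-1.08}.$$

*Consequently, for any mass $\nu$, with probability at least $0.49$ the sequence $A$ is regular and*

$$\nu([A]-A)\le2|T|^{-1.08}\,\nu(Q^n). \tag{4}$$

*Proof.* By Lemma 2, $A$ fails to be regular with probability at most $s2^s/|T|\le0.01$.

Let $A$ be regular and $z$ near $A$. Choose $\lambda_i$ with $\sum\lambda_i=1$ and $\|z-\sum\lambda_ia_i\|\le\tau$. Applying (3) to $\sum\lambda_ia_i-a_1$ gives $|\lambda_i|\le5s$.

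At least three of the $|\lambda_i|$ are $\ge1/(8s)$. Otherwise $z$ would be within $\tau+1/8<1/4$ of the line through two of the $a_i$, and by Lemma 2 it would be one of them. At the cost of a factor $\binom s3$ in the probability, we may suppose that $\lambda_1,\lambda_2,\lambda_3$ are three such coefficients.

Fix $a_4,\dots,a_s$. We count the possible triples $(a_1,a_2,a_3)$, choosing one $\lambda$ for each. Let $V$ be the linear span of $a_4-z,\dots,a_s-z$, and let $I$ be its set of coordinates from Lemma 2, so that $|I|\le s-3$. The vector

$$e=\sum_{i=1}^3\lambda_i(a_i-z)$$

lies within $\tau$ of $V$. The *type* of the triple consists of the restrictions of $a_1,a_2,a_3$ to $I$ and the three integers $\lfloor\lambda_i/\tau\rfloor$. There are at most $8^s(1000s^3+2)^3$ types.

Fix one triple of a given type, with data $\lambda^0,e^0$. For any other triple of that type, $e$ and $e^0$ differ by at most $3\tau$ in each coordinate of $I$. Lemma 2, applied to the nearest points of $V$, gives $\|e-e^0\|\le5(s-3)\tau+2\tau$. Therefore

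$$\Big\|\sum_{i=1}^3\lambda_i^0(a_i-z)-e^0\Big\|\le5s\tau=\frac1{20s}.$$

The $k$-th coordinate of this inequality confines $(a_{1k},a_{2k},a_{3k})$ to a set $P_k\subset\{0,1\}^3$ depending only on the type. On $P_k$ the form with coefficients $\lambda^0_1,\lambda^0_2,\lambda^0_3$ varies by at most $1/(10s)<\min_{i\le3}|\lambda_i^0|$. After complementing the places where $\lambda_i^0<0$, the set $P_k$ is thus an antichain. So it has at most three words, and any two differ in at least two places.

By Lemma 3 each type contains at most $|T|^{21/11}$ triples. The required probability is at most

$$\binom s3\,8^s(1000s^3+2)^3\,|T|^{-12/11},$$

which is at most $|T|^{-1.08}$ if $c_1$ is small enough. The last assertion follows from Markov's inequality. q.e.d.

## 4. A bound depending on one class only.

THEOREM 1. *For every $S\subset Q^n$ with $|S|=q\ge1$ there is a list of $O(q/\log2q)$ flats such that each point of $S$ lies on at least $46$ of them and each point of $Q^n-S$ on at most $22$. The list can be found in expected time polynomial in $n$ and $q$.*

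*Proof.* For bounded $q$, list each point of $S$ 46 times. Let $q$ be large, and put $t=\lfloor\frac12c_1\log q\rfloor$ and $b=\lceil q^{0.05}\rceil$.

We add flats one at a time. Let $\phi(x)$ be the number of flats chosen so far that contain $x$. Define

$$\nu(z)=b^{\phi(z)}\quad\text{if } z\in Q^n-S \text{ and }\phi(z)\ge1,$$

and $\nu(z)=0$ otherwise. Put $\Phi=\nu(Q^n)$, which is initially zero, and $T=\{x\in S;\ \phi(x)<46\}$.

As long as $|T|\ge q/\log q$, use (4) to choose $t$ affinely independent points of $T$ whose flat $L$ has $\nu(L)\le q^{-1.07}\Phi$, and add $L$ to the list. There are at most $46q/t\le q$ such steps.

By Lemma 2, $L$ contains at most $2^t\le q^{0.01}$ points of the cube. Hence one step replaces $\Phi$ by at most

$$\Phi+b\,\nu(L)+b\,2^t\le(1+q^{-1.01})\Phi+q^{0.07}.$$

It follows that $\Phi\le3q^{1.07}\le q^{1.1}$ throughout. Since $b\ge q^{0.05}$, we have $\phi\le22$ outside $S$. When $|T|<q/\log q$, finish by listing each point of $T$ 46 times.

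As to the time, the points of $L\cap Q^n$ can be enumerated by linear algebra, trying all values of $t-1$ coordinates that parametrize $L$. So $\nu$ can be stored explicitly. A random choice of the $t$ points can be tested in polynomial time, and is acceptable with probability at least $0.49$. q.e.d.

COROLLARY. *A classification in which one class has $q\ge1$ stimuli is realized by $O(q/\log2q)$ neurons, whatever the dimension and the other class. They can be found from the $q$ stimuli in expected time polynomial in $n$ and $q$.*

*Proof.* Apply Lemma 1 with a constant neuron. A flat with integer equations $e_1=\dots=e_r=0$ meets the cube in the zero set of $\sum_iD^ie_i$, where $D$ is an integer exceeding twice every $|e_i|$ on the cube. So the neurons in (1) can be written down in polynomial time. q.e.d.

## 5. Slabs rich in one class.

When the other class is not too large, a slab can serve more than $\log q$ stimuli. We shall divide the cube into cells and find one linear form that captures several stimuli in each of many cells. Lemma 4 will then join about $\log q$ of these cells into a single slab. Put $c_2=c_1/2$.

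LEMMA 5. *Let $M$ be large and $K=M^{1/1000}$. Suppose that $n\le K$, $2\le R\le K$, and*

$$s=\lfloor c_2\log M/\log R\rfloor\ge3.$$

*There is a random vector $u\in\mathbb R^n$, with distribution depending only on $n,M,R$, which has the following property.*

*Let $T\subset Q^n$ with $M/(16n)\le|T|\le M$, and let $\nu$ be a mass vanishing on $T$ with $\nu(Q^n)\le8R|T|$. Then, with probability at least $1/M$, some slab $\{x;\ |u\cdot x-\theta|\le1\}$ contains at least $s$ points of $T$ and has mass at most $s/16$.*

*Proof.* Put

$$\eta=K^{-5},\qquad\Lambda=\ln K,\qquad\rho_k=\frac{s}{2^{18+k}R},\qquad\nu'=\nu+1_T .$$

Take $w$ uniform in $[-1-1/n,1+1/n]^n$ and, independently, $k$ uniform in $\{0,\dots,\lfloor\log M\rfloor\}$. Set $u=w/(\rho_k\eta)$. We shall bound from below the volume of the successful pairs $(w,\theta)$, by starting with wide slabs and compressing them.

*Wide slabs.* For $v=(w,\theta)\in[-1,1]^n\times[-n-1,n+1]$ put

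$$T_v=\{x\in T;\ |v(x)|\le\eta\},\qquad Y(v)=\sum_{z\in Q^n}\frac{\eta\,\nu'(z)}{\Lambda\,(|v(z)|+\eta)} .$$

For each $w$, integration over $\theta$ gives

$$\int|T_v|\,d\theta=2\eta|T|,\qquad\int Y\,d\theta\le\frac{2\eta}{\Lambda}\ln\Big(1+\frac{2n+1}{\eta}\Big)\nu'(Q^n)\le126\,\eta R|T|.$$

The values of $\theta$ with $Y>252R|T_v|$ contribute at most $\eta|T|/2$ to the first integral. So do those with $|T_v|<\eta|T|/(4n+4)$. The remaining values form a set of measure at least $\eta$, since $|T_v|\le|T|$. For them $|T_v|\ge MK^{-8}=M^{0.992}$.

Hence there are an integer $k$ and a set $\Omega$ of vectors $v$ such that

$$\operatorname{vol}\Omega\ge\frac{2^n\eta}{1+\log M},$$

and on $\Omega$

$$2^k\le|T_v|<2^{k+1},\qquad|T_v|\ge M^{0.992},\qquad Y(v)\le252R|T_v|. \tag{5}$$

Fix this $k$ and write $\rho=\rho_k$. Note that $\rho<1$.

*Compression.* Let $A=(a_1,\dots,a_s)$ be regular, and let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the span of the $\hat a_i$. We need two estimates. First, if $|v(a_i)|\le\eta$ for all $i$, then

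$$\|\Pi v\|_2\le5s^2\eta,\qquad\text{and hence}\quad|(\Pi v)(z)|\le K\eta\quad(z\in Q^n). \tag{6}$$

Indeed, write $\Pi v=\sum\mu_i\hat a_i$ and $\mu=\sum\mu_i$. Then $|\mu|\le\|\Pi v\|_2$ and $\|\sum\mu_ia_i-\mu a_1\|\le2\|\Pi v\|_2$. By (3), $\max|\mu_i|\le5s\|\Pi v\|_2$. Since $\|\Pi v\|_2^2=\sum\mu_iv(a_i)$, we obtain (6).

Second, if $z$ is neither in $A$ nor near $A$, then

$$\delta_z=\|\hat z-\Pi\hat z\|_2\ge\tau/2\ge1/K. \tag{7}$$

For if $\Pi\hat z=\sum\lambda_i\hat a_i$, then $\sum\lambda_ia_i+(1-\sum\lambda_i)a_1$ is a point of $[A]$ within $2\delta_z$ of $z$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^{n+1}$. Let $B$ be independent of it, with density $1/(\Lambda b)$ for $K^{-3}\le b\le K^{-2}$. Define

$$v'=v-(1-\rho)\Pi v+B(\xi-\Pi\xi). \tag{8}$$

Then $v'(a_i)=\rho\,v(a_i)$. For fixed $A,B,\xi$, the map $v\mapsto v'$ is affine and has Jacobian $\rho^s$. Write

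$$G'=\{x\in Q^n;\ |v'(x)|\le\rho\eta\}.$$

*The mass of $G'$.* Fix $v\in\Omega$ and a regular sequence $A$ in $T_v$. Let $z$ be neither in $A$ nor near $A$. The last term of (8), evaluated at $z$, has the law of $B\delta_z\zeta$, with $\zeta$ standard normal and independent of $B$. If $\gamma$ is the normal density, its density at $y$ is

$$\frac1\Lambda\int_{K^{-3}}^{K^{-2}}\gamma\Big(\frac{y}{b\delta_z}\Big)\frac{db}{b^2\delta_z}\le\min\Big\{\frac1{2\Lambda|y|},\ \frac{K^4}{2\Lambda}\Big\}.$$

The first bound comes from substituting $|y|/(b\delta_z)$ as the variable, and the second from (7). Randomizing the scale $B$ has thus given a bound that does not involve $A$.

For $z$ to lie in $G'$, this term must fall in an interval of length $2\rho\eta$. If $|v(z)|>4K\eta$, then (6) shows that $|y|\ge|v(z)|/2$ on that interval, and we use the first bound. Otherwise we use the second, noting that $K^4=1/(K\eta)$. In either case

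$$\Pr\{z\in G'\}\le\frac{5\rho\eta}{\Lambda\,(|v(z)|+\eta)} .$$

Now take the $a_i$ independent and uniform in $T_v$, independently of $B$ and $\xi$. Lemma 4 applies, and accounts for the points near $A$. By (5),

$$E\big[1_{\{A\text{ regular}\}}\,\nu'(G'-A)\big]\le\nu'(Q^n)|T_v|^{-1.08}+5\rho Y(v)\le M^{-0.06}+\frac{2520\,s}{2^{18}}\le\frac s{64}.$$

Therefore, with probability at least $1/2$,

$$A\text{ is regular},\qquad\|\xi\|_2\le10\sqrt{n+1},\qquad\nu'(G'-A)\le s/16. \tag{9}$$

When (9) holds, (6) and (8) give $\|v'-v\|\le1/n$. Then $v'$ belongs to the set $\Omega'$ of those vectors in

$$[-1-1/n,1+1/n]^n\times[-n-2,n+2]$$

whose slab $G'$ contains between $s$ and $2s$ points of $T$ and has $\nu(G')\le s/16$.

*The volume of $\Omega'$.* For $A\in T^s$, let $\Omega_A$ be the set of $v\in\Omega$ such that $A$ lies in $T_v$ and (9) holds. By Fubini's theorem we can fix $B$ and $\xi$ so that

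$$\sum_A\operatorname{vol}\Omega_A\ge\tfrac12\,2^{ks}\operatorname{vol}\Omega .$$

The map (8) carries $\Omega_A$ into $\Omega'$ and multiplies its volume by $\rho^s$. A vector of $\Omega'$ belongs to at most $(2s)^s$ of these images, because $A$ must lie in its slab. Hence

$$\operatorname{vol}\Omega'\ge\frac12\Big(\frac{2^k\rho}{2s}\Big)^s\operatorname{vol}\Omega=\tfrac12(2^{19}R)^{-s}\operatorname{vol}\Omega\ge\tfrac12M^{-0.1}\operatorname{vol}\Omega .$$

Here we used $(2^{19}R)^s\le R^{20s}\le M^{20c_2}$.

The cube from which $w$ is drawn has volume less than $3\cdot2^n$, and $\theta$ ranges over an interval of length $2n+4$. Allowing also for the choice of $k$, the probability of success is at least

$$\frac{\operatorname{vol}\Omega'}{3\cdot2^n(2n+4)(1+\log M)}\ge M^{-0.1}K^{-7}\ge\frac1M .$$

q.e.d.

The next lemma will remove the restriction on the dimension.

LEMMA 6. *Let $S\subset Q^n$ with $|S|=q\ge1$, and let $\nu$ be a mass vanishing on $S$ with $\nu(Q^n)\le Rq$, where $R\ge2$. Let $\ell\ge2$ be an integer and $d=\lceil256R\ell^4\rceil$. Then either a flat of dimension less than $d$ contains at least $q/2$ points of $S$, or some flat $L$ satisfies*

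$$|L\cap S|\ge\ell,\qquad\nu(L)\le|L\cap S|/8 .$$

*Proof.* Remove affinely independent sets of $d$ points from $S$ as long as possible. What remains lies in a flat of dimension less than $d$. So we may assume that the union $S'$ of the $r$ removed sets has $rd\ge q/2$ points.

For an invertible linear map $D$ of $\mathbb R^{n+1}$, put $e_x=D\hat x/\|D\hat x\|_2$. We claim that $D$ can be chosen so that

$$\sum_{a\in S'}(e\cdot e_a)^2<2r\qquad\text{for every unit vector }e. \tag{10}$$

Start with the identity. While (10) fails for some $e$, follow $D$ by the map that halves the component along $e$. This multiplies

$$(\det D)^{-2r}\prod_{a\in S'}\|D\hat a\|_2^2$$

by at most $4^r\exp(-3r/2)<0.9$.

On the other hand this quantity is always at least 1. For $D$ is a contraction, so it multiplies $d$-dimensional volumes by at least $|\det D|$. Independent integer vectors span a parallelepiped of volume at least 1, and Hadamard's inequality applies to each of the $r$ sets. Hence the process stops, and (10) holds.

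Call $x,x'\in Q^n$ *close* if $|e_x\cdot e_{x'}|\ge1/(2\ell)$. By (10), any $x$ is close to at most a fraction $\beta=8\ell^2/d$ of $S'$.

Choose $a_1,\dots,a_\ell$ independently and uniformly in $S'$, and let $L$ be their flat. Let $\mathcal E$ be the event that no two of them are close. Its probability is at least $1-\ell^2\beta\ge1/2$. On $\mathcal E$ the Gram matrix of the $e_{a_i}$ has all eigenvalues at least $1/2$. So the $a_i$ are affinely independent, and every $z\in L\cap Q^n$ satisfies $\sum_i(e_z\cdot e_{a_i})^2\ge1/2$ and is close to some $a_i$.

If moreover $z\notin S$, its affine expansion involves some $a_j$ with $j\ne i$. Then $L$ equals the flat $L_j$ spanned by $z$ and the $a_k$ with $k\ne j$. Thus

$$\frac{1_{\mathcal E}\,1_{\{z\in L\}}}{|L\cap S'|}\le\sum_{i\ne j}1_{\{z\text{ close to }a_i\}}\frac{1_{\{a_j\in L_j\}}}{|L_j\cap S'|}.$$

Averaging each term first over $a_j$ shows that the expectation is at most $\ell^2\beta/|S'|$. Summing with respect to $\nu$, we obtain

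$$E\big[1_{\mathcal E}\,\nu(L)/|L\cap S'|\big]\le2R\ell^2\beta\le1/16 .$$

Some outcome in $\mathcal E$ therefore has $\nu(L)\le|L\cap S'|/8$. q.e.d.

THEOREM 2. *There are constants $\varepsilon,c>0$ such that the following holds for all large $q$. Let $S\subset Q^n$ with $|S|=q$, let $2\le R\le q^\varepsilon$, and let $\nu$ be a mass vanishing on $S$ with $\nu(Q^n)\le Rq$. Then there is a slab $G$ with*

$$|G\cap S|\ge c\,\frac{\log^2q}{\log R},\qquad\nu(G)\le\frac{|G\cap S|}8 .$$

*Proof.* Put $M=q^{1/50}$ and $\varepsilon=\min\{10^{-5},c_2/150\}$. Define $K$ and $s$ as in Lemma 5, so that $R\le K$ and $s\ge3$.

Apply Lemma 6 with $\ell=\lceil\log^2q\rceil$, for which $d\le K$. Its second alternative proves the theorem. In the first alternative we have a flat $L_0$ of dimension less than $K$ containing at least half of $S$. Project $L_0$ injectively onto the coordinates given by Lemma 2, carrying along $S\cap L_0$ and the mass on $L_0$. A slab in the smaller cube, pulled back and intersected with $L_0$, is a slab in the original cube. We may therefore assume that

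$$n\le K,\qquad q/2\le|S|\le q,\qquad\nu(Q^n)\le Rq .$$

Split the cube according to its first coordinate, then its second, and so on. Stop at a subcube as soon as it contains at most $M$ points of $S$. The resulting *cells* partition $Q^n$. At most $q/M$ subcubes are split at each depth, so there are at most $2nq/M$ cells.

Discard the cells $Z$ with $|Z\cap S|<M/(16n)$, and those with $\nu(Z)>8R|Z\cap S|$. Each of these two operations loses at most $q/8$ points of $S$. At least $q/(4M)$ cells remain, and at least $q/(4Mn)$ of them have a common depth $j$.

Apply Lemma 5 to each such cell, with $T=Z\cap S$ and with $\nu$ restricted to $Z$. By averaging, a single vector $u$ succeeds for at least

$$q/(4M^2n)\ge q^{0.95}$$

of them. Let $W\subset Q^j$ be the set of their prefixes, and let $\theta_y$ be the value of $\theta$ that succeeds for $y\in W$.

Write $x'$ for the first $j$ coordinates of $x$, and let $\bar\nu$ be the image of $\nu$ under $x\mapsto x'$. Put $t=\lfloor\frac12c_1\log q\rfloor$. By (4) there is an affinely independent set $A\subset W$ of $t$ points with

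$$\bar\nu([A]-A)\le2Rq\cdot q^{-0.95\cdot1.08}\le1 .$$

Choose an affine function $\vartheta$ on $\mathbb R^j$ with $\vartheta(y)=\theta_y$ for $y\in A$. The set

$$G=\{x\in Q^n;\ x'\in[A],\ |u\cdot x-\vartheta(x')|\le1\}$$

is the intersection of a slab with a flat, hence a slab. It contains at least $ts$ points of $S$, and

$$\nu(G)\le ts/16+1\le ts/8 .$$

Since $ts$ is at least a constant times $\log^2q/\log R$, the theorem follows. q.e.d.

## 6. On number of neurons.

The errors of the slabs in Theorem 2 can be cancelled by further slabs.

LEMMA 7. *Let $q$ be large, and let $S\subset F\subset Q^n$ with $|S|=q$ and $|F|=m\le q^{1+\varepsilon/2}$. Then $1_S$ coincides on $F$ with a sum of*

$$O\big(q\log(2m/q)/\log^2q\big)$$

*terms $\pm1_G$, where each $G$ is a slab.*

*Proof.* Let $r$ be $1_S$ minus the terms chosen so far, and put

$$\Phi=\sum_{x\in F}\big(2^{|r(x)|}-1\big)=\sum_{i\ge1}2^{i-1}\,\big|\{x\in F;\ |r(x)|\ge i\}\big| .$$

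Initially $\Phi=q$. We claim that, as long as $q/\log^2q\le\Phi\le q$, one more term can lower $\Phi$ by at least

$$c'\log^2q/\log(2m/\Phi), \tag{11}$$

where $c'>0$ is a constant.

Since $\sum_{i\ge1}2^i4^{-i}=1$, there are an $i\ge1$ and a sign such that $U=\{x\in F;\ \pm r(x)\ge i\}$ has at least $4^{-i}\Phi$ points. By symmetry let the sign be $+$. If $2^{i-1}\ge\log^2q$, subtracting the indicator of one point of $U$ from $r$ proves the claim.

Otherwise $|U|\ge q/(4\log^6q)$. Put $\nu=2^{|r|}$ on $F-U$ and $\nu=0$ elsewhere. Then

$$\nu(Q^n)\le m+\Phi\le2m\le R|U|,\qquad\text{where }R=4^i\cdot2m/\Phi .$$

Moreover $2\le R\le8q^{\varepsilon/2}\log^6q\le|U|^\varepsilon$. Let $G$ be the slab given by Theorem 2 for $U$. Subtracting $1_G$ from $r$ lowers $\Phi$ by at least

$$2^{i-1}|G\cap U|-\nu(G)\ge2^{i-2}\,\frac{c\log^2|U|}{2i+\log(2m/\Phi)}\ge\frac{c\log^2|U|}{6\log(2m/\Phi)} .$$

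This proves the claim.

By (11), the number of steps begun with $2^{-j-1}q<\Phi\le2^{-j}q$ is at most

$$1+O\big(2^{-j}q\,(\log(2m/q)+j+1)/\log^2q\big).$$

Sum this over $0\le j\le2\log\log q$. Once $\Phi<q/\log^2q$, we have $\sum_F|r|\le\Phi$, and fewer than $q/\log^2q$ single points reduce $r$ to zero on $F$. q.e.d.

THEOREM 3. *There are constants $C_1,C_2>0$ such that, for all integers $1\le q\le m/2$ and $m\le2^n$, the following hold.*

(a) *Every classification of $m$ stimuli in $Q^n$ that becomes linearly separable after changing at most $q$ labels is realized by at most $C_1\Psi(m,q)$ neurons. In particular this holds whenever one class has $q$ stimuli.*

(b) *Some classification in $Q^n$ with $|F^-|=q$ and $|F^+|=m-q$ requires at least $C_2\Psi(m,q)$ neurons. This remains true if the majority element is replaced by an arbitrary threshold element.*

*Proof.* Upper bound.

Let $|F|=m$. Every subset of $F$ with $q'\ge1$ points is marked with $O(\Psi(m,q'))$ slabs. Indeed, if $q'$ is large and $m\le q'^{\,1+\varepsilon/2}$, repeat the sum in Lemma 7 forty-six times. In all other cases $q'/\log2q'=O(\Psi(m,q'))$, and Theorem 1 applies.

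Next, $\Psi(m,q')=O(\Psi(m,q))$ for $q'\le q$. If $q'\le\sqrt q$, this follows from $\Psi(m,q')\le q'$. If $q'>\sqrt q$, it follows from $\log2q'\ge\frac12\log2q$ and $q'\log(q/q')\le q$, together with

$$\min\{2m/q',2q'\}\le(q/q')\min\{2m/q,2q\}.$$

Now apply Lemma 1 to a neuron that separates the relabelled classification. Since $\Psi$ is bounded below by a positive constant, we obtain (a).

Lower bound.

Put $m'=\min\{m,2q^2\}$ and $n'=\lceil\log m'\rceil\le n$. Choose $m'$ points $F'$ in a subcube of dimension $n'$, and extend $F'$ to a set $F$ of $m$ points. Let $F^-$ range over the subsets of $F'$ with $q$ elements, and put $F^+=F-F^-$. There are at least $(m'/q)^q$ such classifications.

Affine halfspaces produce at most $2\sum_{i\le k}\binom{m'-1}{i}\le(m'+1)^{k+1}$ dichotomies of $m'$ points in $\mathbb R^k$ [7]. Hence $N$ neurons followed by any threshold element produce at most $(m'+1)^{N(n'+1)+N+1}$ dichotomies of $F'$. This count includes the networks satisfying (C), since (C) does not depend on how a zero response is counted.

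If $N\ge1$ neurons suffice for all our classifications, then

$$N(n'+3)\log(m'+1)\ge q\log(m'/q).$$

Both $n'+3$ and $\log(m'+1)$ are $O(\log2q)$. Also $\log(m'/q)\ge\frac12\log\min\{2m/q,2q\}$, because $m/q\ge2$. This proves (b). q.e.d.

COROLLARY. *Among the Boolean functions of $n$ variables with exactly $q$ ones, the largest number of neurons required has order*

$$\frac{q}{\log2q}\quad\text{for }1\le q\le2^{n/2},\qquad\frac{q\,(n+1-\log q)}{n^2}\quad\text{for }2^{n/2}\le q\le2^{n-1}.$$

## 7. A convergence theorem.

The algorithm (A) of [11] must be told which neurons are right on each stimulus in some solution. If no bound on the time is demanded, random choice can replace this information. Stochastic training goes back to Rosenblatt [16] and was advocated for committees by Bláha [4]. We include the short argument because it applies to networks of the size found above.

Put $g=\hat x$ for $x\in F^+$ and $g=-\hat x$ for $x\in F^-$, so that $v$ is right on $x$ when $v\cdot g>0$.

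(A\*) *Start with all $N$ neurons equal to zero. Suppose that exactly $k$ neurons are right on the stimulus presented. If $k\ge(N+1)/2$, do nothing. Otherwise choose $(N+1)/2-k$ of the remaining neurons uniformly at random, and add $g$ to each of them.*

THEOREM 4. *If $N$ neurons can realize the classification, then with probability one (A\*) makes only finitely many corrections. The stimuli may be presented in any order, even one depending on the past.*

*Proof.* We use the theorem of Block and Levin [5]: if the vectors $g_t$ come from a fixed finite set, then all sequences with $v_0=0$, $v_{t+1}=v_t+g_t$ and $v_t\cdot g_t\le0$ have a common bound. Applied to each neuron, it shows that the states $(v^1,\dots,v^N)$ reachable under (A\*) form a bounded set.

Fix a solution $\tilde v^1,\dots,\tilde v^N$, scaled so that $\tilde v^j\cdot g\ge1$ whenever $\tilde v^j\cdot g>0$. Call a correction *good* if $\tilde v^j$ is right on the current stimulus for every corrected index $j$. At least $(N+1)/2-k$ of the eligible indices have this property. So each correction is good with conditional probability at least $2^{-N}$.

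A good correction raises $\sum_j\tilde v^j\cdot v^j$ by at least 1, and this sum is bounded on the reachable states. Hence there is a number $D$ such that $D$ consecutive corrections cannot all be good. After any history, the probability that $D$ further corrections occur is therefore at most $1-2^{-ND}$. The probability of at least $rD$ corrections is at most $(1-2^{-ND})^r$, which tends to zero. q.e.d.

Adding two opposite constant neurons preserves (C). Theorems 3 and 4 therefore give the following.

COROLLARY. *Let $1\le q\le m/2$, and let $N\ge C_1\Psi(m,q)$ be odd. For any classification of binary stimuli with class sizes $q$ and $m-q$, if each stimulus is presented infinitely often, then (A\*) reaches a state satisfying (C) with probability one.*
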